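# How Far Can Tests of Unordered Monotonicity Be Improved? A Chain Decomposition for Fully Relevant Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun (2023) tests instrument validity with $J$ unordered treatments by comparing instrument values in pairs. When the directions of monotonicity are unspecified, these comparisons leave the propensity scores unrestricted. This paper determines how much they miss. Call an instrument fully relevant if every change in its value changes the probability of every nonempty proper set of treatments, which holds for almost every first stage. We show that all but $2^{O(J)}$ values of a valid, fully relevant instrument are covered by $J2^{J-3}$ chains, whatever the number $K$ of values. On each chain the model is a binary treatment model. We construct instruments that need $3\cdot2^{J-2}-J$ chains, so the bound is exact for $J\le4$ and within a factor $J/4$ for larger $J$. For fixed $J\ge3$, the first stages compatible with validity consequently have relative volume $(K!)^{-(J-2)}\exp\{O(K)\}$. Without full relevance, boundedly many pieces with $\lfloor J/2\rfloor$ indices suffice, and this number of indices is optimal.

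## 1 Introduction

The local average treatment effect framework of Imbens and Angrist (1994) rests on exclusion, random assignment and monotonicity. With a binary treatment, monotonicity places the instrument values on one line, along which each individual switches at most once (Vytlacil, 2002). Heckman and Pinto (2018) extended the condition to $J$ unordered treatments by imposing it on each treatment indicator. Each treatment may rank the instrument values in its own way, so their model appears to have room for multidimensional variation.

Sun (2023) derived testable implications of this model, built a bootstrap test on them, and asked whether they become sharp when combined with the inequalities of Kédagni and Mourifié (2020). With a binary treatment and a binary instrument they are sharp (Kitagawa, 2015; Mourifié and Wan, 2017). Later work gives sharp implications for binary instruments (Kwon and Roth, 2024; Miranda, 2026) and for encouragement designs (Bai, Huang and Tabord-Meehan, 2024). Kaido and Ponomarev (2025) compute inequalities for general support restrictions and prove them sharp under a regularity condition. Unordered monotonicity also requires every pair of potential treatments to be maximally coupled. An example of Angel and Spinka (2019) shows that this can be impossible for three distributions, so Sun's question has a negative answer in the unordered case. These results can refute a given distribution. To our knowledge, none of them describes the shape or the size of the model when the instrument takes many values.

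The present paper shows that the apparent multidimensionality almost disappears. A *chain* is a sequence of instrument values along which every treatment probability is strictly monotone. On a chain, a valid model reduces to the binary model. Under full relevance, we prove that a number of chains depending only on $J$ covers the support of any valid instrument. If boundedly many exceptional values are allowed, the least such number $N_J$ satisfies

$$3\cdot2^{J-2}-J\;\le\;N_J\;\le\;J2^{J-3}.$$

Thus $N_2=1$, $N_3=3$, $N_4=8$ and $N_5\in\{19,20\}$.

This tells us how far Sun's implications can be strengthened. Given a feasible first stage, they already contain every restriction on outcomes. Without prespecified directions, however, they admit every first stage, whereas validity admits a fraction $(K!)^{-(J-2)}\exp\{O(K)\}$. Up to the exponential factor, this is also the fraction admitted by a single chain.

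The proof has two difficulties. The first is to find any chain that contains a fixed share of the instrument values. We grow a forest on the treatments at each value, merging components in the manner of Borůvka's algorithm, and compare forests through their degree vectors. The use of degree vectors is borrowed from triangulations of root polytopes (Postnikov, 2009). The second difficulty is to count the long chains. A theorem of Greene (1976) reduces this to a packing problem in the second hypersimplex, a polytope studied by De Loera, Sturmfels and Thomas (1995). Herrmann and Joswig (2007) showed that the tight span of a $J$-point metric has at most $J2^{J-3}$ edges. Our packing theorem is an ordinal counterpart of their bound, with arbitrary monotone constraints in place of linear ones.

We use the following notation. The sign of a vector is taken coordinatewise. All graphs have vertex set $\mathcal D=\{1,\dots,J\}$ unless stated otherwise. A *coloring* of a graph is a vector $\sigma\in\{-1,1\}^J$ with $\sigma_d=-\sigma_e$ on every edge $\{d,e\}$. A connected graph has at most one coloring up to sign. Proofs are in the appendices.

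## 2 Setup and Testable Implications

### 2.1 Unordered Treatment

Let $Y\in\mathbb R$ be the outcome and $D\in\mathcal D$ the treatment, with $J\ge2$. The instrument $Z$ has a finite support $\mathcal Z$ with $K$ elements. The potential outcomes and treatments are $Y_{dz}$ and $D_z$.

**Assumption 2.1.** *IV validity for unordered $D$:*

*(i) Exclusion: $Y_{dz}=Y_d$ almost surely for all $d$ and $z$.*

*(ii) Random Assignment: $Z$ is independent of the collection of all $Y_{dz}$ and $D_z$.*

*(iii) Unordered Monotonicity: For all $d,z,w$, one of the events $\{D_z=d\}$ and $\{D_w=d\}$ contains the other almost surely.*

Write $p_d(z)=\mathbb P(D=d\mid Z=z)$, $p(z)=(p_d(z))_{d\in\mathcal D}$ and $p_A=\sum_{d\in A}p_d$. We call $(p(z))_{z\in\mathcal Z}$ the *first stage*. It is *feasible* if some variables $D_z$ with these marginal distributions satisfy (iii). Under Assumption 2.1,

$$p_d(z)\le p_d(w)\quad\Longrightarrow\quad\{D_z=d\}\subset\{D_w=d\}\text{ almost surely.}\tag{1}$$

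The testable implication of Sun (2023, Lemma 2.2 and Appendix D), with unspecified directions, is that for all $d,z,w$,

$$B\mapsto\mathbb P(Y\in B,D=d\mid Z=w)-\mathbb P(Y\in B,D=d\mid Z=z)\ \text{ does not change sign,}\tag{2}$$

where $B$ ranges over Borel sets.

**Lemma 2.1.** *(i) A distribution of $(Y,D,Z)$ is compatible with Assumption 2.1 if and only if it satisfies (2) and its first stage is feasible.*

*(ii) Every first stage arises from a distribution that satisfies (2) and is compatible with Assumption 2.1(i)–(ii).*

Part (i) is a routine extension of the construction of Kitagawa (2015). It shows that any improvement on (2) must come from the first stage. By part (ii), neither (2) nor the inequalities of Kédagni and Mourifié (2020) exclude any first stage.

### 2.2 Full Relevance and Chains

**Assumption 2.2.** *Full relevance: $p_A(z)\ne p_A(w)$ for all $z\neq w$ and all nonempty proper subsets $A$ of $\mathcal D$.*

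This is the usual relevance condition, applied to every binary coarsening $1\{D\in A\}$ and every pair of instrument values. It involves only observables and excludes finitely many hyperplanes of first stages.

For a nonconstant $\sigma\in\{-1,1\}^J$, define a partial order on $\mathcal Z$ by

$$z\prec_\sigma w\quad\Longleftrightarrow\quad\operatorname{sgn}\{p(w)-p(z)\}=\sigma .$$

A *chain* with direction $\pm\sigma$ is a set linearly ordered by $\prec_\sigma$. Single values count as chains.

**Lemma 2.2.** *Let $C$ be a chain for $\prec_\sigma$, and let $A=\{d:\sigma_d=1\}$.*

*(i) Under Assumption 2.1, there are random treatments $d^+\in A$ and $d^-\notin A$, determined by the potential treatments, such that almost surely $D_z\in\{d^-,d^+\}$ for all $z\in C$ and $1\{D_z\in A\}$ is nondecreasing along $C$.*

*(ii) Every first stage for which $\mathcal Z$ is a chain is feasible.*

Conditional on $Z\in C$, the treatment $1\{D\in A\}$ therefore satisfies the assumptions of Imbens and Angrist (1994), with potential outcomes $Y_{d^-}$ and $Y_{d^+}$. Sun (2023, Section 5) observes that coarsening a treatment may destroy validity. This particular coarsening preserves it.

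## 3 Chain Decomposition

### 3.1 Upper and Lower Bounds

Let $M_J=J2^{J-3}$ and $L_J=3\cdot2^{J-2}-J$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Then all but at most $2^{19J}$ elements of $\mathcal Z$ are covered by $M_J$ chains. If $J\le3$, then $M_J$ chains cover all of $\mathcal Z$.*

Neither bound depends on $K$. We have not optimized the exceptional constant, and for $J\ge4$ it is too large to give a practical test with a small support. The next theorem shows that the number of chains can be improved very little.

**Theorem 3.2.** *For all $J\ge2$ and $n\geq1$, there is a model satisfying Assumptions 2.1 and 2.2 in which any family of fewer than $L_J$ chains misses at least $n$ instrument values.*

| $J$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $L_J$ | 1 | 3 | 8 | 19 | 42 |
| $M_J$ | 1 | 3 | 8 | 20 | 48 |

For $J=3$ the example is a tripod. For $J=4$ it is a square with a ray attached to each corner. Since $L_J\ge2^{J-1}$ for $J\ge4$, the two bounds then differ by a factor of at most $J/4$.

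### 3.2 Size of the Possible Improvement

**Corollary 3.1.** *Let $J\ge3$, and draw $p(z_1),\dots,p(z_K)$ independently and uniformly from the probability simplex. Let $\pi_K$ be the probability that this first stage is feasible. There are positive constants $c_J$ and $C_J$ such that, for all $K$,*

$$c_J^K\,(K!)^{-(J-2)}\le\pi_K\le C_J^K\,(K!)^{-(J-2)}.$$

The corresponding probability for (2) is one by Lemma 2.1(ii). The upper bound measures the gain from using the sharp implications. The lower bound shows that no testable implication can gain more.

### 3.3 Continuous Instruments

For a continuous instrument the exceptional set disappears. Call a subset of the simplex a *monotone curve* if, for some nonconstant $\sigma$ and $A=\{d:\sigma_d=1\}$, every $\sigma_dp_d$ is a nondecreasing function of $p_A$ on that subset. These functions are necessarily 1-Lipschitz, so a monotone curve has dimension at most one.

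**Corollary 3.2.** *Let $Z$ have arbitrary support. Suppose Assumption 2.1 holds and $z\mapsto p(z)=(\mathbb P(D_z=d))_{d}$ is measurable. Suppose also that $p_A(Z)$ has no atoms for each nonempty proper $A$. Then the support of $p(Z)$ is contained in $M_J$ monotone curves.*

For example, take a multinomial logit first stage with $J\ge3$ and mean utilities $(Z_1,Z_2,0,\dots,0)$, where $(Z_1,Z_2)$ has a density. No model satisfying Assumption 2.1 can generate it. Yet it satisfies (2) whenever $Y$ is independent of $(D,Z)$.

### 3.4 Instruments That Are Not Fully Relevant

We return to finite $\mathcal Z$ and drop Assumption 2.2.

**Proposition 3.1.** *Under Assumption 2.1, $\mathcal Z$ can be partitioned into at most $(J-1)^J$ classes with the following property. Each class has a set $R$ of at most $\lfloor J/2\rfloor$ treatments such that, on the class, every $p_d$ is a monotone function of $p_e$ for some $e\in R$. With $\lfloor J/2\rfloor-1$ in place of $\lfloor J/2\rfloor$, no number of classes depending only on $J$ suffices.*

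Thus Assumption 2.2 cannot be removed from Theorem 3.1 when $J\ge4$. The number $\lfloor J/2\rfloor$ is also the largest dimension of a tight span on $J$ points (Develin, 2006).

## 4 Conclusion

Sun's inequalities contain all outcome restrictions of unordered monotonicity, but for $J\ge3$ the model also restricts the first stage severely. A fully relevant valid instrument consists of boundedly many binary designs, and the share of feasible first stages decays factorially in the number of instrument values. We determined the optimal number of chains for $J\le4$. For $J\ge5$, its exact value between $L_J$ and $M_J$ remains open.

## Appendix A. A Packing Theorem for Spanning Trees

**Theorem A.1.** *Let $J\ge4$. Let $x^1,\dots,x^m\in\mathbb R^J$ differ pairwise in every coordinate, and let $T_1,\dots,T_m$ be spanning trees with colorings $\pm\sigma^1,\dots,\pm\sigma^m$. Suppose that for all $i\ne j$:*

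*(a) $x^j$ does not exceed $x^i$ at both ends of any edge of $T_i$;*

*(b) if $\sigma^j=\pm\sigma^i$, then $\operatorname{sgn}(x^j-x^i)\ne\pm\sigma^i$.*

*Then $m\le J2^{J-3}$.*

**Proof.** Identify each edge $\{d,e\}$ with its indicator vector $v\in\mathbb R^J$. These vectors span $\mathbb R^J$, and their convex hull is $\Delta=\{a\in[0,1]^J:\sum_da_d=2\}$. We dissect $\Delta$ into simplices and charge the trees to their facets.

**Step 1: Constraints.** Fix $v=\{d,e\}$ with $d<e$, and consider the planar points $(x^i_d,x^i_e)$. Mark those with $v\in T_i$. By (a), every point to the right of a marked point lies below it. Hence there is a strictly decreasing, piecewise linear $f$ whose graph contains the marked points and passes strictly above the others. Give $f$ slope $-1$ outside a bounded interval, and set $g_v(x)=x_e-f(x_d)$. Then $g_v$ is strictly increasing in $x_d$ and $x_e$, and $|g_v(x)-v\cdot x|\le\kappa$ for a constant $\kappa$ and all $v$ and $x$.

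Call $x$ *admissible* if $g_v(x)\le0$ for all $v$, and call $v$ *tight* at $x$ if $g_v(x)=0$. Each $x^i$ is admissible, and its tight edges are exactly those of $T_i$. For admissible $x$, let $Q(x)$ be the convex hull of the tight edges.

**Step 2: Comparison.** Let $x$ and $y$ be admissible, and let $s=\operatorname{sgn}(y-x)$. Strict monotonicity gives $s\cdot v\le0$ if $v$ is tight at $x$, and $s\cdot v\ge0$ if $v$ is tight at $y$. If $a\in Q(x)\cap Q(y)$, then $s\cdot a=0$. Writing $a$ as a convex combination of the edges tight at $x$, or of those tight at $y$, we obtain

$$s\cdot v=0\quad\text{for every edge $v$ with positive weight.}\tag{A.1}$$

**Step 3: Covering.** Let $a$ lie in the relative interior of $\Delta$. Write $a=\sum_vb_vv$ with all $b_v>0$ and $\sum_v b_v=1$. Define

$$F_n(x)=\sum_v\{n\,g_v(x)_+-b_v\}\,v .$$

Each summand of $F_n(x)\cdot x$ is bounded below and tends to $+\infty$ as $|v\cdot x|\to\infty$. So $F_n(x)\cdot x>0$ on a large sphere, and Brouwer's theorem gives a zero $y^n$ of $F_n$. The numbers $\alpha^n_v=n\,g_v(y^n)_+$ satisfy $\sum_v\alpha^n_vv=a$, and hence sum to one.

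It follows that $g_v(y^n)\le1/n$ and $v\cdot y^n\le\kappa+1$. Moreover,

$$\sum_vb_v\,v\cdot y^n=\sum_v\alpha^n_v\,v\cdot y^n\ge-\kappa,$$

because $\alpha^n_v>0$ implies $g_v(y^n)>0$. Thus every $v\cdot y^n$ is bounded, and so is $y^n$. A subsequential limit $(y,\alpha)$ has $y$ admissible and $\alpha$ supported on its tight edges. Therefore $a\in Q(y)$.

There are finitely many polytopes $Q(y)$, so the full-dimensional ones cover $\Delta$. Suppose two of these, $Q(x)$ and $Q(y)$, share an interior point. By (A.1), $s$ is orthogonal to a spanning set of edges, so $x=y$. Triangulate each full-dimensional $Q(y)$ using its vertices. We obtain a family $\mathcal E$ of sets of $J$ edges whose convex hulls are simplices that cover $\Delta$ and have disjoint interiors. All edges of each $E\in\mathcal E$ are tight at one admissible point.

**Step 4: Counting facets.** Normalize volume so that the simplex of $E$ has volume $\nu(E)=|\det E|/2$. This is a positive integer, because every column of $E$ sums to 2. The polytope $\Delta$ is a simplex of volume $2^{J-1}$ with $J$ corners of volume one removed. Hence

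$$\sum_{E\in\mathcal E}\nu(E)=2^{J-1}-J.$$

The facet $\{a_d=0\}$ of $\Delta$ is the analogous polytope with $J-1$ coordinates. It is covered by facets of those $E$ in which $d$ is a leaf, and deleting the leaf preserves $|\det E|$. If $E$ has $\lambda(E)$ leaves, summing over $d$ gives

$$\sum_{E\in\mathcal E}\nu(E)\lambda(E)\ge J(2^{J-2}-J+1).$$

A *flag* is a pair $(E,T)$ in which $E\in\mathcal E$ and $T\subset E$ is a spanning tree. The tree must keep the edge at each leaf of $E$. Different leaves have different edges, since $\det E\ne0$. So the number of flags is at most

$$\sum_{E\in\mathcal E}\nu(E)\{J-\lambda(E)\}\le J2^{J-2}-J.\tag{A.2}$$

**Step 5: Charging trees to flags.** Fix a nonempty proper set $A$. Let $\sigma$ be $1$ on $A$ and $-1$ elsewhere, and let $m_A$ be the number of $i$ with $\sigma^i=\pm\sigma$. The simplices $\operatorname{conv}T_i$ for these $i$ have disjoint relative interiors, since otherwise (A.1) contradicts (b). If $|A|=1$, only one tree has this coloring, so $m_A\le1$.

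Now let $|A|\ge2$, and fix an edge $u$ inside $A$. Every spanning tree $T$ with coloring $\sigma$ lies in the hyperplane $\sigma\cdot a=0$. Also $|\det(T\cup\{u\})|=2$, because repeatedly deleting leaves reduces this graph to an odd cycle. The simplices $\operatorname{conv}T$ are therefore bases of pyramids with a common apex and equal volume. So they have equal $(J-2)$-dimensional volume.

Take $i$ with $\sigma^i=\pm\sigma$. Let $a$ be a relative interior point of $\operatorname{conv}T_i$ that is not in the convex hull of any $J-2$ edges. Some $E\in\mathcal E$ has $(1-\epsilon)a+\epsilon u\in\operatorname{conv}E$ for arbitrarily small $\epsilon>0$, and then $a\in\operatorname{conv}E$. Let $T\subset E$ be the support of $a$, and let the edges of $E$ be tight at $y$.

Since $x^i$ has only $J-1$ tight edges, $y\ne x^i$. Applying (A.1) to $T_i$ gives $\operatorname{sgn}(y-x^i)=\pm\sigma$. Applying it to $T$ shows that $\sigma$ colors $T$. The edges of $T$ are linearly independent and number at least $J-1$, so $T$ is a spanning tree. The remaining edge of $E$ lies inside $A$, because $\operatorname{conv}E$ contains points having positive inner product with $\sigma$.

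Up to a null set, the $m_A$ simplices are thus covered by the trees of flags whose coloring is $\pm\sigma$ and whose remaining edge lies in $A$. By equality of volumes there are at least $m_A$ such flags. No flag serves two sets $A$. Hence (A.2) gives

$$2m=\sum_Am_A\le J+(J2^{J-2}-J)=J2^{J-2}.\qquad\blacksquare$$

## Appendix B. Proofs of Main Results

**Proof of Lemma 2.1.** Necessity in (i) follows from (1) and the identity $\mathbb P(Y\in B,D=d\mid Z=z)=\mathbb P(Y_d\in B,D_z=d)$.

For sufficiency, take variables $D_z$ that witness feasibility. Fix $d$, and list the instrument values so that $p_d(z_k)$ is nondecreasing. Let $\mu_k=\mathbb P(Y\in\cdot,D=d\mid Z=z_k)$ and $\Omega_k=\{D_{z_k}=d\}$, with $\mu_0=0$ and $\Omega_0=\varnothing$. By (1) and (2), $\mu_k-\mu_{k-1}$ is a nonnegative measure of mass $\mathbb P(\Omega_k\setminus\Omega_{k-1})$. When this mass is positive, draw $Y_d$ on that event from the normalized measure. Elsewhere set $Y_d=0$. Do this for every $d$, and draw $Z$ independently.

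For (ii), take independent $D_z$ with the given marginals, constant potential outcomes, and an independent $Z$. ∎

**Proof of Lemma 2.2.** By (1), a treatment in $A$ that is taken at $z\in C$ is taken at all later values. A treatment outside $A$ that is taken at $z$ is taken at all earlier values. This proves (i).

For (ii), let $z_1\prec_\sigma\dots\prec_\sigma z_K$. Put $q_k=p_A(z_k)$, $q_0=0$, $q_{K+1}=1$ and $p_d(z_0)=p_d(z_{K+1})=0$. Let $V$ be uniform on $(0,1]$. For each $k$, split $(q_{k-1},q_k]$ into pieces of lengths $p_d(z_k)-p_d(z_{k-1})$, $d\in A$, and let $d^+$ be the label of the piece containing $V$. Define $d^-$ likewise by splitting $(q_k,q_{k+1}]$ into pieces of lengths $p_d(z_k)-p_d(z_{k+1})$, $d\notin A$. Set $D_{z_k}=d^+$ if $V\le q_k$ and $D_{z_k}=d^-$ otherwise. The marginals are correct and the treatment events are nested. ∎

Say that $(z,z')$ *links $d$ to $e$* if $d\ne e$ and $\mathbb P(D_z=d,D_{z'}=e)>0$. Let $\Gamma(z,z')$ be the graph of linked pairs.

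**Lemma B.1.** *Suppose Assumption 2.1 holds.*

*(i) If $(z,z')$ links $d$ to $e$, then no $w$ has both $p_d(w)\ge p_d(z)$ and $p_e(w)\ge p_e(z')$. In particular, $p_d(z)>p_d(z')$ and $p_e(z)<p_e(z')$.*

*(ii) If $p_A(z)>p_A(z')$, then $(z,z')$ links some $d\in A$ to some $e\notin A$.*

*Suppose Assumption 2.2 also holds and $z\ne z'$.*

*(iii) $\Gamma(z,z')$ is connected, with coloring $\operatorname{sgn}\{p(z')-p(z)\}$.*

*(iv) If $z$ and $z'$ have both a common strict lower bound and a common strict upper bound under $\prec_\sigma$, then they are comparable under $\prec_\sigma$.*

**Proof.** In (i), such a $w$ would have $D_w=d$ and $D_w=e$ on an event of positive probability, by (1). The last claim follows by taking $w=z'$ and $w=z$. Part (ii) holds because $\mathbb P(D_z\in A,D_{z'}\notin A)\ge p_A(z)-p_A(z')$. Part (iii) follows from (i) and (ii).

For (iv), let $\{d,e\}$ be linked. If $\sigma_d=\sigma_e=1$, the upper bound contradicts (i). If $\sigma_d=\sigma_e=-1$, the lower bound does. So $\sigma$ colors $\Gamma(z,z')$, and (iii) applies. ∎

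Assumptions 2.1 and 2.2 are in force through the proof of Theorem 3.1. In particular, each $p_d$ is injective. For $z\in X\subset\mathcal Z$, let

$$H_d(z)=\{w\in X:p_d(w)>p_d(z)\}.$$

An edge $\{d,e\}$ is *free at $z$* if $H_d(z)\cap H_e(z)=\varnothing$. Free edges remain free when $X$ shrinks.

**Lemma B.2.** *(i) For each $z\in X$, every treatment belongs to an edge that is free at $z$.*

*(ii) Suppose each $z\in X$ has a graph $F(z)$ of edges free at $z$, and all these graphs have the same degree vector $\delta$. Then $H_d(z)$ and $H_e(z)$ partition $X\setminus\{z\}$ for every edge $\{d,e\}$ of $F(z)$. If the graphs are spanning trees, then $X$ is a chain.*

**Proof.** (i) If $H_d(z)$ is empty, every edge at $d$ is free. Otherwise let $z'$ be the successor of $z$ in $X$ under $p_d$. Then $(z',z)$ links $d$ to some $e$, and $\{d,e\}$ is free at $z$ by Lemma B.1(i).

(ii) Write $\delta(A)=\sum_{d\in A}\delta_d$, and let $k=\delta(\mathcal D)/2$ be the common number of edges. For $w\in X\setminus\{z\}$, let $A=\{d:p_d(w)>p_d(z)\}$. No edge of $F(z)$ lies inside $A$, so $\delta(A)\le k$. No edge of $F(w)$ lies inside $A^c$, so $\delta(A^c)\le k$. Hence $\delta(A)=k$, and every edge of $F(z)$ has exactly one end in $A$. This proves the partition claim.

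Thus $\operatorname{sgn}\{p(w)-p(z)\}$ colors both $F(z)$ and $F(w)$. If these are spanning trees, all of them have the same coloring up to sign, and $X$ is a chain. ∎

**Lemma B.3.** *Every nonempty $X\subset\mathcal Z$ contains a chain with at least $2^{-13J}|X|$ elements.*

**Proof.** We shrink $X$ in rounds, keeping forests $F(z)$ of free edges with a common degree vector $\delta$. The forests start with no edges. They always have a common number $s$ of components. When $s=1$, Lemma B.2 gives a chain, so suppose $s\ge2$.

Call a component of $F(z)$ *open* if some edge free at $z$ has exactly one end in it, and *closed* otherwise. Singletons are open by Lemma B.2(i). Let $G$ be a closed component of $F(z)$, and let $d\in G$. Then $H_d(z)\neq\varnothing$, so $z$ has a successor $z'$ in $X$ under $p_d$. Let $G'$ be the component of $F(z')$ that contains $d$.

**First**, we show that $G'$ is open and $|G'|\le|G|$. We may assume $|G'|\ge2$. Let $G_+,G_-$ and $G'_+,G'_-$ be the color classes of the two trees, with $d\in G_+\cap G'_+$. Let $X_-$ be the set of values below $z$ under $p_d$, and $X_+$ the set of values above $z'$. Lemma B.2(ii) gives

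$$H_e(z)=\begin{cases}X_+\cup\{z'\},&e\in G_+,\\X_-,&e\in G_-,\end{cases}\qquad H_e(z')=\begin{cases}X_+,&e\in G'_+,\\X_-\cup\{z\},&e\in G'_-.\end{cases}\tag{B.1}$$

If $e\in G'_-$, then $z\in H_e(z')$, so $H_e(z)\subset X_-$. Thus $\{d,e\}$ is free at $z$. Since $G$ is closed, $e\in G$, and (B.1) forces $e\in G_-$. Hence $G'_-\subset G_-$ and

$$|G'|-1=\delta(G'_-)\le\delta(G_-)=|G|-1.$$

Suppose $G'$ is also closed. If $e\in G_+$, then $z'\in H_e(z)$, so $H_e(z')\subset X_+$. Thus $e$ and any element of $G'_-$ form an edge free at $z'$. It follows that $e\in G'_+$. Therefore

$$\delta(G_-)=\delta(G_+)\le\delta(G'_+)=\delta(G'_-)\le\delta(G_-).$$

All degrees on $G\cup G'$ are positive, so $G_+=G'_+$ and $G_-=G'_-$.

By Assumption 2.2, $p_G(z)\ne p_G(z')$. If $p_G(z')>p_G(z)$, then $(z',z)$ links some $e\in G$ to some $f\notin G$. Here $p_e(z')>p_e(z)$, so $e\in G_+$, and (B.1) shows that $z'$ is the successor of $z$ under $p_e$. By Lemma B.1(i), $\{e,f\}$ is free at $z$, which contradicts closedness of $G$. If $p_G(z)>p_G(z')$, the same argument, with $e\in G_-$, gives an edge free at $z'$ that leaves $G'$. This contradiction shows that $G'$ is open.

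**Second**, we count open components. Give each pair $(z,d)$ the weight $1/|G|$, where $G$ is the component of $F(z)$ containing $d$. Every component then has total weight one. The map $(z,d)\mapsto(z',d)$ sends pairs in closed components injectively to pairs in open components, without lowering weights. So at least half of the $s|X|$ components are open. Consequently, at least a third of the values $z$ have at least $s/4$ open components.

**Third**, we merge components. For each such $z$, contract the components of $F(z)$. The resulting graph of free edges has at least $s/4$ nonisolated vertices, so it contains a forest with $j=\lceil s/8\rceil$ edges. Add the corresponding $j$ edges to $F(z)$. Their degree vector has at most $\binom{J+2j}{2j}$ possible values. Keep those $z$ that have the most frequent one.

This round replaces $s$ by $s-j$ and divides $|X|$ by at most

$$3\binom{J+2j}{2j}\le3\left(\frac{5\mathrm eJ}{s}\right)^{2j}\le\prod_{t=s-j+1}^{s}\left(\frac{24J}{t}\right)^2 .$$

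The total factor over all rounds is at most $(24^JJ^J/J!)^2\le(24\mathrm e)^{2J}\le2^{13J}$. ∎

We use the following theorem of Greene (1976). For every partially ordered set with $K$ elements, there are integers $\lambda_1\ge\lambda_2\ge\dots\geq0$ with sum $K$ such that, for all $k$ and $\ell$, the largest union of $k$ chains has $\sum_{i\le k}\lambda_i$ elements and the largest union of $\ell$ antichains has $\sum_i\min\{\lambda_i,\ell\}$ elements.

**Proof of Theorem 3.1.** The case $J=2$ is immediate. If $J=3$, Lemma B.2(i) with $X=\mathcal Z$ shows that the free edges at each $z$ contain a spanning path. Group the values by the middle vertex of this path. By Lemma B.2(ii), each of the three groups is a chain.

Let $J\ge4$, $m=M_J+1$ and $\ell=2Jm^4$. Since $m\le2^{5J/4}$, we have $\ell\le2^{6J}$. Choose one direction from each pair $\pm\sigma$ and apply Greene's theorem to $\prec_\sigma$. Let $k_\sigma$ be the number of $i$ with $\lambda_i\ge\ell$, and let $C_\sigma$ be a largest union of $k_\sigma$ chains for $\prec_\sigma$.

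Any chain for $\prec_\sigma$ that avoids $C_\sigma$ has at most $\lambda_{k_\sigma+1}<\ell$ elements. By Lemma B.3, at most $2^{13J}\ell\le2^{19J}$ values lie outside $\bigcup_\sigma C_\sigma$. It remains to prove $\sum_\sigma k_\sigma<m$. Suppose this fails.

**First**, we extract rows. Fix $\sigma$, write $k=k_\sigma$, and let $W$ be a largest union of $\ell$ antichains. Greene's theorem gives $|C_\sigma|+|W|=K+k\ell$, so $|C_\sigma\cap W|\ge k\ell$. A chain meets $W$ in at most $\ell$ elements. Hence $C_\sigma\cap W$ consists of $k$ disjoint *rows*

$$z_{i,1}\prec_\sigma\dots\prec_\sigma z_{i,\ell}.$$

Moreover, $z_{i,t}\prec_\sigma z_{j,t'}$ implies $t<t'$, since $W$ has no chain of $\ell+1$ elements. Select $m$ rows in total across the directions.

**Second**, we make rows with the same direction incomparable. Divide the positions $1,\dots,\ell$ into $m^2$ consecutive blocks of length $2Jm^2$. An ordered pair $(i,j)$ of distinct rows with the same direction *spoils* a block if $z_{i,t}\prec_\sigma z_{j,t'}$ for some $t,t'$ in that block.

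Such a pair spoils at most one block. Indeed, suppose also that $z_{i,u}\prec_\sigma z_{j,u'}$ in a later block. Then the incomparable values $z_{i,u}$ and $z_{j,u}$ both lie strictly between $z_{i,t}$ and $z_{j,u'}$, contrary to Lemma B.1(iv). There are fewer than $m^2$ ordered pairs, so some block is unspoiled. Restrict all rows to it.

**Third**, we separate coordinates. Divide each row into $q=Jm^2$ disjoint pairs of consecutive values. For each $d$, a pair $(z,z')$ spans a closed interval with endpoints $p_d(z)$ and $p_d(z')$. The $q$ intervals from one row are disjoint. Two such families have at most $2q$ intersecting pairs, because in each intersecting pair one interval contains the left endpoint of the other.

Choose one pair from each row, independently and uniformly. The probability that two chosen pairs have intersecting intervals in some coordinate is at most $\binom m2J\cdot2/q<1$. So there are pairs $(z_i,z'_i)$, $i=1,\dots,m$, whose intervals are disjoint in every coordinate.

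Let $x^i=p(z_i)$, and let $T_i$ be a spanning tree of $\Gamma(z_i,z_i')$. Its coloring is the direction of row $i$. If $x^j$ exceeds $x^i$ in some coordinate, it also exceeds $p(z_i')$ there. Hence Lemma B.1(i) gives condition (a) of Theorem A.1. Condition (b) holds because the block is unspoiled. That theorem yields $m\le M_J$, a contradiction. ∎

We now construct the example. A *segment* with direction $\pm\sigma$, where $\sigma\in\{-1,1\}^J$, is a set

$$\{c+t\sigma:t\in I\cap(\mathbb Q\setminus\mathbb Z)\},$$

where $c\in\mathbb Z^J$ and $I$ is a nonempty open interval, possibly unbounded. All coordinates of a point $x$ on a segment have the same distance $\tau(x)$ from the integers. Points with different $\tau$ differ in every coordinate. Points will be instrument values, and vectors of irrational thresholds will be individuals, so no ties occur.

**Lemma B.4.** *For each $J\ge2$ there are finitely many segments in $\mathbb R^J$, at least $L_J$ in number and with union $\mathcal S$, and a set $\mathcal U\subset(\mathbb R\setminus\mathbb Q)^J$ such that:*

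*(i) For all $x\in\mathcal S$ and $U\in\mathcal U$, exactly one $d$ has $x_d>U_d$. Denote it by $D_x(U)$.*

*(ii) For every $d$ and every irrational $u$, some $U\in\mathcal U$ has $U_d=u$.*

*(iii) If $x,y\in\mathcal S$ and $\tau(x)\ne\tau(y)$, the pairs $\{D_x(U),D_y(U)\}$ with distinct elements form a connected graph on $\mathcal D$.*

*(iv) If $x$ and $y$ lie on two different segments with the same direction $\pm\sigma$, then $\operatorname{sgn}(x-y)\ne\pm\sigma$.*

*(v) The last coordinate is unbounded below on at least $J-1$ segments and unbounded above on at least one.*

**Proof.** For $J=2$, take all points $(t,-t)$ with $t\in\mathbb Q\setminus\mathbb Z$ and all thresholds $(u,-u)$ with $u$ irrational.

Suppose the construction is given for $J$. Add a large integer to the last coordinate of all points and thresholds, so that every segment contains points with positive last coordinate. Write $x=(\bar x,r)$ and $U=(\bar U,u)$. Replace them by their *lifts*

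$$(\bar x,r,-|r|),\quad(\bar x,-|r|,r)\qquad\text{and}\qquad(\bar U,u,|u|),\quad(\bar U,|u|,u).$$

The part of a segment with $r>0$ gives two new segments, whose last coordinates are $(r,-r)$ and $(-r,r)$. The part with $r<0$, if nonempty, gives one with last coordinates $(r,r)$. Call these the first, second and third kinds.

By (v), there are at least $2L_J+J-1=L_{J+1}$ new segments. The new last coordinate is unbounded below on at least $J-1$ segments of the third kind and one of the first kind. It is unbounded above on one of the second kind. This proves (v), and (ii) is immediate.

For (i), it suffices by symmetry to consider the point $(\bar x,r,-|r|)$. Against $(u,|u|)$, coordinate $J$ exceeds its threshold exactly when $r>u$, and coordinate $J+1$ never does. Against $(|u|,u)$, the two conditions are $r>|u|$ and $-|r|>u$. They are mutually exclusive, and one holds exactly when $r>u$. So exactly one of the last two treatments is chosen if the old treatment $J$ was chosen, and neither is chosen otherwise.

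For (iii), take lifts $\hat x,\hat y$ of $x,y$, with $x_J>y_J$. Let $d\in\{J,J+1\}$ satisfy $\hat x_d=x_J$, and lift each old threshold so that its coordinate $d$ equals $u$. If $D_x(U)\ne D_y(U)$, then $D_y(U)\ne J$. Thus every old edge survives, with $d$ in place of $J$. The other new coordinate differs between $\hat x$ and $\hat y$. By (i) and (ii), it is an end of some edge, so the new graph is connected.

For (iv), orient each old direction as $\sigma=(\bar\sigma,1)$. The three kinds have directions $(\bar\sigma,1,-1)$, $(\bar\sigma,-1,1)$ and $(\bar\sigma,1,1)$. A violation between segments of the same kind would give a violation for the old segments. A segment of the third kind is not parallel to one of another kind.

In the remaining case, we have a first-kind lift of $x$ and a second-kind lift of $y$, with old directions $(\bar\sigma,1)$ and $(-\bar\sigma,1)$. Coordinate $J$ of their difference is $x_J+y_J>0$, so a violation requires

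$$\operatorname{sgn}(\bar x-\bar y)=\bar\sigma.\tag{B.2}$$

Move $x$ slightly along its segment so that $x_J\ne y_J$. Since (B.2) is symmetric in the two old segments, assume $x_J<y_J$. Take $x'=x+\epsilon(\bar\sigma,1)$ on the segment of $x$ with $x_J<x'_J<y_J$, and take $U\in\mathcal U$ with $x_J<U_J<x'_J$. Then $D_{x'}(U)=D_y(U)=J$, while $D_x(U)=e$ for some $e<J$. Hence $x_e>U_e>\max\{x'_e,y_e\}$. The comparison with $x'_e$ gives $\bar\sigma_e=-1$. The comparison with $y_e$, together with (B.2), gives $\bar\sigma_e=1$. This contradiction proves (iv). ∎

**Proof of Theorem 3.2.** Let $\mathcal Z$ consist of $n+L_J$ points from each segment in Lemma B.4, all with different $\tau$. As $U$ ranges over $\mathcal U$, the maps $z\mapsto D_z(U)$ form a finite set of response types. Give all of them positive probability, draw $Z$ independently, and take constant potential outcomes. The events $\{D_z=d\}=\{U_d<z_d\}$ are nested in $z$, so Assumption 2.1 holds.

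For $z\neq w$ and nonempty proper $A$, the difference $p_A(z)-p_A(w)$ is a linear form in the type probabilities. It is nonzero by Lemma B.4(iii). Choose the probabilities outside the zero sets of these finitely many forms. Then Assumption 2.2 holds, and $\operatorname{sgn}\{p(z)-p(w)\}=\operatorname{sgn}(z-w)$.

A chain that contains two points of a segment has the direction of that segment. By Lemma B.4(iv), this can happen for at most one segment per chain. Given fewer than $L_J$ chains, some segment therefore contributes at most one point to each. At least $n$ of its selected points are missed. ∎

**Proof of Corollary 3.1.** Assumption 2.2 holds almost surely. By Theorem 3.1, feasibility then implies that $\mathcal Z$ can be partitioned into at most $N=M_J+2^{19J}$ chains.

We count the possible rankings of $\mathcal Z$ by $p_1,\dots,p_{J-1}$. There are $K!$ choices for the first ranking and at most $N^K$ assignments of values to chains. Each further ranking is determined by the sequence of chain labels that it lists, and by whether it agrees with or reverses the first ranking on each nonempty chain. This gives at most $K!(2N)^{JK}$ tuples of rankings.

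The first $J-1$ coordinates of $p(z)$ have density at most $(J-1)!$ on the unit cube. Each tuple therefore has probability at most $\{(J-1)!\}^K(K!)^{-(J-1)}$. This proves the upper bound.

For the lower bound, let $c_J=(J-1)!/(J-1)^{J-1}$. With probability $c_J^K$, the first $J-1$ coordinates of all $K$ vectors lie in $[0,1/(J-1)]$. Given this event, the $J-1$ rankings are independent and uniform, and they coincide with probability $(K!)^{-(J-2)}$. Then $\mathcal Z$ is a chain, and Lemma 2.2(ii) applies. ∎

**Proof of Corollary 3.2.** Draw $z_1,z_2,\dots$ independently from the distribution of $Z$. Almost surely, all pairs satisfy Assumption 2.2, and every open set that meets the support of $p(Z)$ contains infinitely many $p(z_i)$. Fix such a sequence.

Theorem 3.1 applies to each initial segment. Label its values by chain number and direction, or as exceptional. There are finitely many labels, and restricting a valid labeling gives a valid labeling. By König's lemma, $M_J$ chains cover all but finitely many terms of the whole sequence. The closures of their images under $p$ cover the support of $p(Z)$. Each closure is linearly ordered by the weak version of some $\prec_\sigma$, and is therefore a monotone curve. ∎

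**Proof of Proposition 3.1.** Fix $z$ and $d$. If $p_d(z)$ is not maximal, take $z'$ with the next larger value of $p_d$, and let $\varphi_z(d)$ be a treatment to which $(z',z)$ links $d$. Otherwise choose any $\varphi_z(d)\ne d$. By Lemma B.1(i),

$$p_d(w)>p_d(z)\quad\Longrightarrow\quad p_{\varphi_z(d)}(w)<p_{\varphi_z(d)}(z).$$

Group the values $z$ by the map $\varphi_z$, which has at most $(J-1)^J$ possibilities. On a class with common map $\varphi$, each $p_d$ is a nonincreasing function of $p_{\varphi(d)}$. Since $\varphi$ has no fixed points, it has at most $\lfloor J/2\rfloor$ cycles. Let $R$ contain one treatment from each cycle. Iterating $\varphi$ proves the first claim.

For the second claim, let $q=\lfloor J/2\rfloor$ and $\mathcal Z=\{1,\dots,n\}^q$. Divide the population into $q$ strata, and let $V$ be an independent uniform variable. Stratum $i$ takes treatment $2i-1$ if $V\le z_i/n$ and treatment $2i$ otherwise. If $J$ is odd, add a stratum that always takes $J$. Unordered monotonicity holds, $p$ is injective, and each $p_d$ takes at most $n$ values. A class determined by $q-1$ coordinates has at most $n^{q-1}$ elements, so at least $n$ classes are needed. ∎
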